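# ON EXACT CONVERGENCE CONDITIONS FOR A NONSTATIONARY ITERATIVE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Method of Optimal Basic Descent for $\min_x\|Ax-b\|$ is studied with relaxation parameters $\beta_k$ which may be arbitrary real numbers. We determine exactly which bounds $|1-\beta_k|\le t_k$ guarantee, for all systems and all resolutions of ties, convergence of the residuals, convergence of the iterates, and linear convergence. Periodic parameters give linear convergence for all systems if and only if the product of the numbers $|1-\beta_k|$ over one period is less than 1. When the parameters are values of a continuous function with range in $(0,2)$, the method is shown to diverge on some singular systems. A sharp integral condition excludes this, and no such condition is needed for systems in general position.

*AMS Mathematics Subject Classification (2020):* 65F10, 65F20

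*Key words and phrases:* iterative method, Gauss–Southwell rule, relaxation, singular system.

## 1. Introduction

Let $A\ne0$ be a real $m\times n$ matrix of any rank and let $b\in R^m$. By a solution of

$$(1)\quad Ax=b$$

we mean a minimizer of the Euclidean norm $\|Ax-b\|$.

Pospelov [13] solved (1) by the Method of Optimal Basic Descent, which always moves along the most profitable of finitely many directions. Herceg and Krejić [7] multiplied the $k$-th step by $\beta_k=\varphi(x^k)$. Their main theorem asserts linear convergence for every continuous $\varphi$ with values in $(0,2)$.

The same iteration is known as Gauss–Southwell relaxation and as matching pursuit. Explicit rates for a constant parameter are given in [4], [5], [10], [11]. For variable $\beta_k\in[0,2]$ the residuals tend to zero if $\sum\beta_k(2-\beta_k)=\infty$; conditions of this kind go back to Ostrowski [12] and Schechter [14]. For relaxed projections with parameters bounded away from 0 and 2, summability of the steps is studied in [6], and unbounded orbits with parameters approaching 2 appear in [2].

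Outside $[0,2]$ a step increases the residual. Such steps are used in gradient methods, see [1]. Combettes and Madariaga [3] admit random parameters larger than 2 in a general projection framework, but require descent in the mean. For independent parameters this is $E\,\beta_k(2-\beta_k)\ge0$.

We show that the Method of Optimal Basic Descent needs no descent, even in the mean. Theorem 2 gives necessary and sufficient conditions on arbitrary bounds $|1-\beta_k|\le t_k$ for three kinds of convergence on all systems. Theorem 3 does the same for one prescribed real sequence, provided that its terms different from 1 stay away from 1. Without that proviso we prove only sufficiency for a single sequence. For independent, identically distributed parameters with $E\log^+|1-\beta_k|<\infty$, the criterion for linear convergence is $E\log|1-\beta_k|<0$. These results concern the range of convergence; we do not claim a better rate than for $\beta_k=1$.

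Section 4 returns to continuous functions $\varphi$. The theorem of [7] fails, as stated, for some singular matrices, and we give two corrected forms of it.

## 2. The Method of Optimal Basic Descent

Let $w_1,\dots,w_d\in R^n$ be such that the vectors $Aw_j$ are nonzero and span the range $L$ of $A$. Put

$$g_j=\frac{Aw_j}{\|Aw_j\|},\qquad h_j=\frac{w_j}{\|Aw_j\|},\qquad D=\max_j\|h_j\|.$$

For real parameters $\beta_k$ the algorithm is

$$(2)\quad x^0=0,\qquad r^k=b-Ax^k,$$

$$(3)\quad j_k\in\arg\max_j|(r^k,g_j)|,$$

$$(4)\quad x^{k+1}=x^k+\beta_k(r^k,g_{j_k})h_{j_k}.$$

As in [7], ties in (3) may be resolved in any way. A *run* is a sequence generated by (2)–(4) for some $A$, $b$, $\{w_j\}$ and some resolution of ties. It *converges linearly* if

$$\|x^k-x^\infty\|\le Cq^k$$

for a solution $x^\infty$ and constants $C$ and $0\le q<1$.

Replacing $b$ by its orthogonal projection onto $L$ changes neither the iterates nor the solutions. We therefore assume $b\in L$, so that $r^k\in L$. Let

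$$\sigma=\min_{r\in L,\ \|r\|=1}\ \max_j|(r,g_j)|.$$

By compactness, $0<\sigma\le1$. The standard estimate reads as follows.

**Theorem 1.** (cf. [4], [5], [10], [11]) *If all $\beta_k\in[0,2]$, then*

$$\|r^k\|^2\le\|r^0\|^2\prod_{i<k}\bigl(1-\sigma^2\beta_i(2-\beta_i)\bigr).$$

It is a special case of Lemma 2 below.

## 3. Modifications with Arbitrary Real Parameters

Write

$$M_k=\max_j|(r^k,g_j)|,\qquad V_k=\|r^k\|^2-M_k^2 .$$

Thus $V_k$ is the squared distance from $r^k$ to the nearest of the lines spanned by the $g_j$, and $0\le V_k\le(1-\sigma^2)\|r^k\|^2$. Our starting point is that no step, however long, can increase this distance.

**Lemma 1.** *For every real $\beta_k$,*

$$(5)\quad \|r^{k+1}\|^2=V_k+(1-\beta_k)^2M_k^2,\qquad V_{k+1}\le V_k,$$

$$(6)\quad \|x^{k+1}-x^k\|\le D|\beta_k|M_k\le D(M_k+M_{k+1}).$$

*Proof.* We have $r^{k+1}=r^k-\beta_k(r^k,g_{j_k})g_{j_k}$. The component of the residual orthogonal to $g_{j_k}$ is unchanged, and the component along $g_{j_k}$ is multiplied by $1-\beta_k$. This gives the equality in (5), and also $M_{k+1}\ge|1-\beta_k|M_k$. Hence $V_{k+1}\le V_k$. Finally, (6) follows from (4) and $|\beta_k|\le1+|1-\beta_k|$. ∎

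Let $t_0,t_1,\dots$ be nonnegative numbers. We call a run *admissible* if

$$|1-\beta_k|\le t_k,\qquad k=0,1,\dots$$

Its parameters may depend on the iterates in any way. Define

$$(7)\quad P_0=1,\quad P_{k+1}=\max\{1,t_k^2P_k\},\quad s_k=\max\{0,1-t_k^2P_k\},\quad S_k=\sum_{i<k}s_i .$$

The recursion for $\log P_k$ is that of Lindley [9], and $P_k=\max_{0\le i\le k}(t_i\cdots t_{k-1})^2$, the empty product being 1. We have $0\le s_k\le1$ and

$$(8)\quad t_k^2P_k=(1-s_k)P_{k+1},\qquad P_{k+1}=1\ \text{ whenever } s_k>0 .$$

If $t_k=|1-\beta_k|\le1$ for all $k$, then $P_k=1$ and $s_k=\beta_k(2-\beta_k)$.

**Lemma 2.** *Every admissible run satisfies*

$$(9)\quad \|r^k\|^2\le P_k\|r^0\|^2\prod_{i<k}(1-\sigma^2s_i)\le\|r^0\|^2P_k\,e^{-\sigma^2S_k}.$$

*Proof.* Put $E_k=\|r^0\|^2\prod_{i<k}(1-\sigma^2s_i)$. We prove by induction that

$$(10)\quad V_k+\frac{M_k^2}{P_k}\le E_k,\qquad V_k\le(1-\sigma^2)E_k .$$

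Both inequalities hold for $k=0$. If they hold for $k$, then (5) and (8) give

$$\begin{aligned}
V_{k+1}+\frac{M_{k+1}^2}{P_{k+1}}
&=\Bigl(1-\frac1{P_{k+1}}\Bigr)V_{k+1}+\frac{\|r^{k+1}\|^2}{P_{k+1}}
\le V_k+\frac{t_k^2M_k^2}{P_{k+1}}\\
&=s_kV_k+(1-s_k)\Bigl(V_k+\frac{M_k^2}{P_k}\Bigr)\le(1-\sigma^2s_k)E_k=E_{k+1}.
\end{aligned}$$

If $s_k=0$, the second inequality for $k+1$ follows from $V_{k+1}\le V_k$ and $E_{k+1}=E_k$. If $s_k>0$, then $P_{k+1}=1$. The inequality just proved then says that $\|r^{k+1}\|^2\le E_{k+1}$, so $V_{k+1}\le(1-\sigma^2)E_{k+1}$.

Since $P_k\ge1$, the first inequality in (10) implies (9). ∎

The next lemma is a converse of (9). Its last step bounds a maximum by a geometric mean, as in Kahan's argument for successive overrelaxation [8].

**Lemma 3.** *Let $0<\varepsilon\le1/2$ and $c=2\log(12.5/\varepsilon)$. Suppose that $\beta_k\in\{1-t_k,1+t_k\}$ is prescribed for those $k$ for which $t_k\ge\varepsilon$. Then for every $N\ge1$ there are a nonsingular system of order $2N$, with $w_j=e_j$ and unit columns, and a choice of the remaining $\beta_k\in\{1-t_k,1+t_k\}$, giving a run with $M_0\ge1$ and*

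$$(11)\quad M_k\ge M_0\sqrt{P_k}\,e^{-cS_k/N},\qquad k=0,1,\dots$$

*For this system $1/(3N)\le\sigma^2\le1/N$.*

*Proof.* Put $\mu=\varepsilon/5\le0.1$. Split $R^{2N}$ into $N$ orthogonal planes, and take in each of them two unit vectors with inner product $\mu$. These are the columns of $A$, and $b$ is their sum.

Write the component of the residual in one plane as $ug+vg'$, where its two columns $g,g'$ are named so that $|u|\ge|v|$. Since

$$(u+\mu v)^2-(v+\mu u)^2=(1-\mu^2)(u^2-v^2),$$

the larger modulus of the two inner products with $g$ and $g'$ is $\lambda=|u+\mu v|$. We have $0.9|u|\le\lambda\le1.1|u|$. Hence $\|ug+vg'\|^2\le2.2u^2\le3\lambda^2$. This holds for arbitrary $u,v$ with $|u|\ge|v|$, so $\sigma^2\ge1/(3N)$. Also $M_0=1+\mu$ and $\|r^0\|^2=2(1+\mu)N$, so $\sigma^2\le1/N$.

Call the plane containing $g_{j_k}$ *active* at step $k$. In it we may take $g=g_{j_k}$. The step leaves $v$ unchanged and replaces $u$ by

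$$u'=(1-\beta_k)u-\beta_k\mu v .$$

If $t_k\ge\varepsilon$, then $|u'|\ge(t_k-(1+t_k)\mu)|v|\ge3.5\mu|v|$. If $t_k<\varepsilon$, both possible values of $\beta_k$ exceed $1/2$, and we choose one for which the two terms of $u'$ do not have opposite signs. In either case

$$(12)\quad |u'|\ge\mu|v|/2 .$$

Define the *level* of a plane at step $k$ as $\ell=\lambda/\sqrt{P_k}$ if it is active, and as $\ell=\lambda$ otherwise. We claim that at every step

(I) the active plane has the highest level;

(II) $0<\mu\ell\le2.2|v|$ in every plane.

This is true for $k=0$. Assume it for $k$. Let $\lambda,\ell,v$ refer to the active plane, let $\lambda'$ be the value of $\lambda$ after the step, and put $\ell'=\lambda'/\sqrt{P_{k+1}}$. Note that $\lambda'\ge0.9|v|>0$. The new inner product with $g$ has modulus $t_k\lambda$, so by (8)

$$(13)\quad \ell'\ge\sqrt{1-s_k}\;\ell,\quad\text{with equality if } |u'|\ge|v| .$$

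If $P_{k+1}=1$, then (I) holds at step $k+1$ by (3). If $P_{k+1}>1$, then $s_k=0$ and $\lambda'>\ell'\ge\ell$. The same plane is therefore active again, and (I) holds. In both cases $\ell'$ is the new level of this plane, and the other levels do not change.

If $|u'|\ge|v|$, then $\ell'\le\ell$ by (13), and (II) persists. Otherwise $u'$ is the new smaller coefficient, and (12) gives $\mu\ell'\le\mu\lambda'\le1.1\mu|v|\le2.2|u'|$. The claim is proved.

For $s_k\le1/2$, (13) gives $\ell'\ge e^{-s_k}\ell\ge e^{-cs_k}\ell$. For $s_k>1/2$ we have $P_{k+1}=1$, and (II) gives

$$\ell'=\lambda'\ge0.9|v|\ge0.4\mu\ell=e^{-c/2}\ell\ge e^{-cs_k}\ell .$$

The product of the $N$ levels at step $k$ is thus at least $M_0^Ne^{-cS_k}$. By (I) the highest level is $M_k/\sqrt{P_k}$, and (11) follows. ∎

We can now prove the main result.

**Theorem 2.** *Let $t_k\ge0$ be arbitrary, and let $P_k$, $S_k$ be given by (7).*

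*(a) The residuals $r^k$ tend to zero in every admissible run if and only if*

$$\frac{S_k}{\log(2P_k)}\to\infty .$$

*(b) The iterates $x^k$ converge to a solution in every admissible run if and only if*

$$\frac{S_k}{\log\bigl((k+2)P_k\bigr)}\to\infty .$$

*(c) Every admissible run converges linearly if and only if*

$$\gamma=\liminf_{k\to\infty}\frac{S_k}{k}>0\qquad\text{and}\qquad\frac{\log P_k}{k}\to0 .$$

*In that case any $q\in(e^{-\sigma^2\gamma/2},1)$ can be taken.*

*Proof.* Sufficiency in (a) follows from (9). Under the condition in (b) we have $\sigma^2S_k\ge4\log((k+2)P_k)$ for large $k$, so $M_k\le\|r^k\|=O(k^{-2})$. By (6) the iterates converge, and their limit has zero residual. Under the conditions in (c), (9) gives $\|r^k\|=O(q^k)$ for each stated $q$. Summing (6) from $k$ onward gives linear convergence.

For necessity apply Lemma 3 with $\varepsilon=1/2$, prescribing $\beta_k=1+t_k$ when $t_k\ge1/2$. Then all $\beta_k\ge1/2$. Since $N$ is arbitrary, for every $\delta>0$ there is an admissible run with

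$$(14)\quad \|r^k\|\ge M_k\ge\sqrt{P_k}\,e^{-\delta S_k}.$$

(a) If $r^k\to0$ in this run, then $\log(2P_k)\le2\delta S_k$ for large $k$. As $\delta$ is arbitrary, the condition follows.

(b) Replace $A$ by $[A\ \ A]$, so that every column occurs twice. Use the first copy when the increment of the chosen coordinate is positive, and the second copy otherwise. The residuals stay the same and no increments cancel, so

$$(15)\quad \|x^k\|_1=\sum_{i<k}|\beta_i|M_i .$$

Convergence of $x^k$ therefore implies $\sum M_k<\infty$. By (14), $P_k\le e^{2\delta S_k}$ for large $k$. Moreover, $e^{-\delta S_k}$ is nonincreasing and summable, hence is $o(1/k)$. Thus $\log((k+2)P_k)\le3\delta S_k$ for large $k$, and the condition follows.

(c) Linear convergence and (14) give $e^{-\delta S_k}\le\|A\|Cq^k$, whence $\gamma>0$. Part (a) and $S_k\le k$ give $\log P_k=o(k)$. ∎

**Remark.** Necessity in (a) and (c) is shown on nonsingular systems. In (b) it uses a singular system and the freedom in resolving ties. The runs above also satisfy

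$$\|r^k\|^2\ge\sigma^2\|r^0\|^2P_k\,e^{-40\sigma^2S_k},$$

because $M_0\ge\sigma\|r^0\|$ and $2c/N\le6c\sigma^2\le40\sigma^2$. So for every sequence $t_k$ the exponent in (9) is sharp up to an absolute factor.

When the parameters are fixed in advance, there is a criterion for the sequence itself.

**Theorem 3.** *Let $\beta_k$ be a real sequence, $t_k=|1-\beta_k|$ and $B_k=2+\sum_{i<k}|\beta_i|$. Consider only the runs with these parameters, and replace $k+2$ by $B_k$ in (b). Then the three conditions of Theorem 2 are sufficient. If the nonzero $t_k$ are bounded away from zero, they are also necessary.*

*Proof.* Sufficiency in (a) and (c) is contained in Theorem 2. The new condition in (b) implies the one in (a), so $r^k\to0$. Together with (9) and $S_k\ge S_{k+1}-1$ it gives

$$M_k=O(e^{-\sigma^2S_k/4})=O(B_{k+1}^{-2}).$$

Since $|\beta_k|B_{k+1}^{-2}\le B_k^{-1}-B_{k+1}^{-1}$, the iterates converge by (6).

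For necessity take $\varepsilon\le1/2$ not exceeding any nonzero $t_k$. Lemma 3 then leaves no parameter to be chosen, so (14) holds for runs with the given sequence. Parts (a) and (c) follow as before. In (b), (14) and (15) give $\|x^k\|_1\ge(B_k-2)e^{-\delta S_k}$. Hence $B_k=O(e^{\delta S_k})$ for every $\delta>0$. With the condition in (a), which forces $S_k\to\infty$, this yields $\log(B_kP_k)=o(S_k)$. ∎

**Corollary.** *(i) A real sequence $\beta_k$ of period $p$ gives linear convergence for all systems if and only if $\prod_{i<p}|1-\beta_i|<1$.*

*(ii) Let the $\beta_k$ be independent and identically distributed, with $E\log^+|1-\beta_0|<\infty$. If $E\log|1-\beta_0|<0$, the sequence almost surely gives linear convergence for all systems simultaneously. Otherwise it almost surely does not.*

*Proof.* Put $t_k=\max\{|1-\beta_k|,\delta\}$ and $\Lambda_k=\sum_{i<k}\log t_i^2$. Under either condition, $\Lambda_k/k$ has a finite negative limit if $\delta\in(0,1)$ is small enough. In (ii) this holds almost surely, by monotone convergence and the law of large numbers. Hence

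$$\log P_k=\Lambda_k-\min_{i\le k}\Lambda_i=o(k).$$

Since $1-s_i\ge\delta^2$, we have $s_i\ge-\delta^2\log(1-s_i)$. By (8), $S_k\ge\delta^2(\log P_k-\Lambda_k)\ge-\delta^2\Lambda_k$, and Theorem 2(c) applies.

Conversely, for the scalar equation $x=1$ we have $|r^k|=\prod_{i<k}|1-\beta_i|$. If the condition fails, then $\lim|r^k|^{1/k}\ge1$, almost surely in (ii). ∎

For example, the parameters $0.9,\,10,\,0.9,\,10,\dots$ give linear convergence for every system. Rule (3) is essential here: with the cyclic choice of indices they give divergence for the identity matrix of order 2 and $b=(1,1)^t$. For parameters uniformly distributed on $(0,a)$, descent in the mean requires $a\le3$. The Corollary still applies for $a=4.5$, since $3.5\log3.5<4.5$.

Table 1 shows what Theorem 2 guarantees for several bounds. In its last row the product $t_0\cdots t_k$ tends to zero geometrically, so convergence for the scalar equation is not sufficient in general.

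| $t_k$ | residuals | iterates | linear |
|---|---|---|---|
| $1-(k+2)^{-1}$ | yes | no | no |
| $1-(k+2)^{-1/2}$ | yes | yes | no |
| $k$ if $k$ is a power of 2, otherwise $1/2$ | yes | yes | yes |
| $2^{k/10}$ if $k$ is a power of 2, otherwise $1/2$ | no | no | no |

Table 1

## 4. Nonstationary Modifications Defined by a Function

Now let $\beta_k=\varphi(x^k)$, where $\varphi:R^n\to(0,2)$ is continuous. If the iterates are bounded, then $|1-\beta_k|\le t<1$ for some $t$, and Theorem 2(c) gives linear convergence. The proof in [7] uses one contraction factor for all steps without establishing such a bound. For singular $A$, however, the iterates can escape along the null space while $\varphi(x^k)\to2$. The following theorem says when this is possible.

**Theorem 4.** *Let $\psi:[0,\infty)\to(0,1/2]$ be continuous and nonincreasing. The method converges linearly for all systems and all continuous $\varphi$ with*

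$$(16)\quad 0<\varphi(x)\le2-\psi(\|x\|)$$

*if and only if $\int_0^\infty\psi=\infty$. If the integral is finite, there are a solvable system of order 3, with $w_j=e_j$, and a continuous $\varphi$ satisfying (16), for which no ties occur, $\|x^k\|\to\infty$ and $\inf_k\|r^k\|>0$.*

*Proof.* Put $\rho_k=\sum_{i<k}\|x^{i+1}-x^i\|$, so that $\|x^k\|\le\rho_k$. By (5),

$$(17)\quad \|r^k\|^2-\|r^{k+1}\|^2=\beta_k(2-\beta_k)M_k^2 .$$

Using $M_k\ge\sigma\|r^k\|$, (6), (16) and the monotonicity of $\psi$, we get

$$\|r^k\|-\|r^{k+1}\|\ge\frac\sigma2(2-\beta_k)\beta_kM_k\ge\frac{\sigma}{2D}\,\psi(\rho_k)(\rho_{k+1}-\rho_k)\ge\frac{\sigma}{2D}\int_{\rho_k}^{\rho_{k+1}}\psi .$$

Thus $\int_0^{\rho_k}\psi\le2D\|r^0\|/\sigma$. If the integral diverges, the iterates are bounded and so converge linearly.

Suppose that the integral is finite. Then the products $\alpha_k=\prod_{i\ge k}(1+3\psi(i))$ are finite, and $\alpha_0>\alpha_1>\dots>1$. Let $A$ have the columns $a_i=e_i-e_{i+1}$, the indices of $a_i$ and $e_i$ being taken modulo 3. Define

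$$r^k=(\alpha_k+\alpha_{k+1})e_k-\alpha_ke_{k+1}-\alpha_{k+1}e_{k+2},\qquad b=r^0 .$$

The components of $b$ sum to zero, so $b\in L$. The inner products of $r^k$ with $a_k,a_{k+1},a_{k+2}$ are

$$2\alpha_k+\alpha_{k+1},\qquad \alpha_{k+1}-\alpha_k,\qquad -\alpha_k-2\alpha_{k+1},$$

and the first has strictly the largest modulus. Also $r^k-r^{k+1}=\xi_ka_k$, where $\xi_k=\alpha_k+\alpha_{k+1}+\alpha_{k+2}>3$. Hence the $r^k$ are the residuals of the run with

$$\beta_k=\frac{2\xi_k}{2\alpha_k+\alpha_{k+1}},\qquad x^{k+1}=x^k+\xi_ke_k .$$

In this run $\|r^k\|\ge2$ and $\|x^k\|\ge k$. Furthermore,

$$2-\beta_k\ge\frac{2(\alpha_k-\alpha_{k+1})}{2\alpha_k+\alpha_{k+1}}=\frac{2\psi(k)}{1+2\psi(k)}\ge\psi(k)\ge\psi(\|x^k\|).$$

The points $x^k$ are distinct and form a closed discrete set. By Tietze's theorem there is a continuous $\theta\ge0$ on $R^3$ with $e^{-\theta(x^k)}=\beta_k/(2-\psi(\|x^k\|))$. The function $\varphi(x)=(2-\psi(\|x\|))e^{-\theta(x)}$ satisfies (16) and generates this run. ∎

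The example depends on the relation $(g_2,g_1)+(g_3,g_1)=-1$. We say that the vectors $g_j$ are in *general position* if

$$(18)\quad \sum_{i\in I}\pm(g_i,g_j)\notin\{-1,0,1\}$$

for every $j$, every nonempty set $I$ of indices different from $j$, and all choices of signs. This does not require linear independence. If $A$ has rank at least 2, it holds for almost every choice of $w_1,\dots,w_d$. Indeed, fix all vectors except one $g_i$ with $i\in I$. Each forbidden equality then confines $g_i$ to a null subset of the unit sphere of $L$.

**Theorem 5.** *Let the $g_j$ be in general position. There is a constant $K$, depending only on $A$ and $\{w_j\}$, such that every run with all $\beta_k\in[0,2]$ satisfies*

$$(19)\quad \|x^l-x^k\|\le K\|r^k\|,\qquad l\ge k .$$

*Consequently, such a run converges to a solution whenever $\sum\beta_k(2-\beta_k)=\infty$, and the method converges linearly for every continuous $\varphi:R^n\to(0,2)$.*

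*Proof.* By (5) and (17), both terms of $F_k=\|r^k\|^2+V_k$ are nonincreasing, and $\|r^k\|^2\le F_k\le2\|r^k\|^2$. Let $\eta>0$ be small. The constants in $O(\cdot)$ below depend only on $A$ and $\{w_j\}$.

Fix $k_0$ with $r^{k_0}\ne0$, and let $W$ be the interval of all $k\ge k_0$ with $F_k\ge(1-\eta)F_{k_0}$. Let $x^*$ be the solution nearest to $x^{k_0}$, and put $z^k=x^*-x^k$. Then

$$Az^k=r^k,\qquad z^{k+1}=z^k-\beta_k(Az^k,g_{j_k})h_{j_k}.$$

By homogeneity we may assume $M_{k_0}=1$. Then $F_{k_0}\le2/\sigma^2$ and $z^{k_0}=O(1)$. On $W$ both $\|r^k\|^2$ and $V_k$ change by $O(\eta)$, so $M_k=1+O(\eta)$. Since $\min\{\beta,2-\beta\}\le\beta(2-\beta)$ on $[0,2]$, (17) gives

$$(20)\quad \sum_{k_0\le i<k}\min\{\beta_i,2-\beta_i\}=O(\eta),\qquad k\in W .$$

The linear maps $T_jz=z-2(Az,g_j)h_j$ are involutions, because $Ah_j=g_j$. Let $Q_k$ be $T_{j_k}$ if $\beta_k>1$ and the identity otherwise. For $k\in W$,

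$$(21)\quad z^{k+1}=Q_kz^k+O(\min\{\beta_k,2-\beta_k\}).$$

We record $U_k=Q_{k-1}\cdots Q_{k_0}$ by a word in the indices, which is empty for $k=k_0$. A step with $\beta_k\le1$ leaves the word unchanged. A step with $\beta_k>1$ deletes the last letter if that letter is $j_k$, and appends $j_k$ otherwise. If the word at step $k$ is $i_1\dots i_p$, then $U_k=T_{i_p}\cdots T_{i_1}$.

As long as no word has contained a repeated letter, $U_k$ and $U_k^{-1}$ belong to a fixed finite set. Multiplying (21) by $U_{k+1}^{-1}$, summing, and using (20), we obtain for such $k\in W$

$$(22)\quad z^k=U_kz^{k_0}+O(\eta).$$

Suppose that a step with index in $W$ produces the first word $i_1\dots i_p$ with a repeated letter. Then $i_1,\dots,i_{p-1}$ are distinct and $i_p=i_a$ for some $a\le p-2$. Put

$$y^0=z^{k_0},\qquad y^l=T_{i_l}y^{l-1},\qquad c_l=(Ay^{l-1},g_{i_l}),\qquad l=1,\dots,p .$$

The letter $i_l$ was appended at a step $k$ at which the word was $i_1\dots i_{l-1}$ and $j_k=i_l$. By (22), $|c_l|=M_k+O(\eta)=1+O(\eta)$. Since $Ay^l=Ay^{l-1}-2c_lg_{i_l}$, we have

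$$c_p=-c_a-2\sum_{a<l<p}c_l\,(g_{i_l},g_{i_a}).$$

It follows that

$$\sum_{a<l<p}\operatorname{sgn}(c_l)\,(g_{i_l},g_{i_a})=-\frac{\operatorname{sgn}c_a+\operatorname{sgn}c_p}{2}+O(\eta).$$

There are only finitely many sums in (18), and each has positive distance from $\{-1,0,1\}$. We can therefore fix $\eta$, depending only on $A$ and $\{w_j\}$, so small that the last relation is impossible.

Thus (22) holds throughout $W$, and $z^k=O(1)$ there. One further step has length $O(1)$ by (6). Undoing the normalization, we get

$$\|x^k-x^{k_0}\|\le K'M_{k_0}\le K'\sqrt{F_{k_0}}$$

for $k\in W$ and for the first index $k_1$ after $W$, if there is one. Here $K'$ depends only on $A$ and $\{w_j\}$, and $F_{k_1}<(1-\eta)F_{k_0}$.

Repeat the argument from $k_1$, and so on. The process stops if an interval is infinite, or if the residual vanishes, after which the iterates are constant. For all $l\ge k_0$ this gives

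$$\|x^l-x^{k_0}\|\le K'\sqrt2\,\|r^{k_0}\|\sum_{\nu\ge0}(1-\eta)^{\nu/2},$$

which is (19).

If $\sum\beta_k(2-\beta_k)=\infty$, then $r^k\to0$ by Lemma 2, and (19) shows that $x^k$ is a Cauchy sequence. For $\beta_k=\varphi(x^k)$, (19) with $k=0$ shows that the iterates are bounded, so they converge linearly. ∎

## References

[1] Altschuler, J.M., Parrilo, P.A.: Stepsize hedging: an alternative mechanism for accelerating gradient descent, arXiv:2605.31386.

[2] Bauschke, H.H., Tung, T.T.: On a result by Meshulam, arXiv:2506.22553.

[3] Combettes, P.L., Madariaga, J.I.: A geometric framework for stochastic iterations, arXiv:2504.02761.

[4] Frommer, A., Szyld, D.B.: On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations, arXiv:2209.03757.

[5] Griebel, M., Oswald, P.: Greedy and randomized versions of the multiplicative Schwarz method, Linear Algebra Appl. 437(2012), 1596-1610.

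[6] Güntürk, C.S., Thao, N.T.: Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements, arXiv:1901.07516.

[7] Herceg, D., Krejić, N.: On a nonstationary modification of an iterative method, Institute of Mathematics, University of Novi Sad, received April 8, 1992.

[8] Kahan, W.: Gauss–Seidel methods of solving large systems of linear equations, Ph.D. thesis, University of Toronto, 1958.

[9] Lindley, D.V.: The theory of queues with a single server, Proc. Cambridge Philos. Soc. 48(1952), 277-289.

[10] Locatello, F., Raj, A., Karimireddy, S.P., Rätsch, G., Schölkopf, B., Stich, S.U., Jaggi, M.: On matching pursuit and coordinate descent, Proc. ICML 2018, arXiv:1803.09539.

[11] Nutini, J., Schmidt, M., Laradji, I.H., Friedlander, M., Koepke, H.: Coordinate descent converges faster with the Gauss–Southwell rule than random selection, Proc. ICML 2015, arXiv:1506.00552.

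[12] Ostrowski, A.M.: On the linear iteration procedures for symmetric matrices, Rend. Mat. e Appl. (5) 14(1954), 140-163.

[13] Pospelov, V.V.: Metod optimalnogo spuska po bazu dlya resheniya vyrozhdennykh sistem lineinykh algebraicheskikh uravnenii, Zh. Vychisl. Mat. Mat. Fiz. 31,7(1991), 962-969.

[14] Schechter, S.: Relaxation methods for linear equations, Comm. Pure Appl. Math. 12(1959), 313-335.
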